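# Sharp Waiting Times of Backfilling with Two Types of Multiserver Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In large systems of multiserver jobs, the mean waiting time under First-Come-First-Serve (FCFS) can exceed the optimum by a polynomial factor. We ask how much of this gap is closed by non-preemptive First-Fit backfilling. We consider $n$ servers and jobs with exponential service times that need either $1$ or $\ell$ servers. Each type brings a constant fraction of the load, and the slack capacity $\delta$ satisfies $\ell=o(\delta)$ and $\delta=o(\sqrt{n\ell}/\log n)$. We find three phases. If $\delta=o(\sqrt n)$, backfilling asymptotically *halves* the mean waiting time of small jobs, and we identify the limit law of their queue. If $\ell=o(\sqrt n)$ and $\delta=\Omega(\sqrt n)$, it improves on FCFS by a factor $\Theta(\delta/\sqrt n)$ and still misses the optimal order. If $\ell=\omega(\sqrt n\log n)$ and the load satisfies a non-resonance condition, it is asymptotically *optimal* among policies that do not know service times. The non-resonance condition cannot be dropped.

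## 1 Introduction

A multiserver job holds several servers for the whole of its service. Under FCFS, a large job at the head of the queue delays everything behind it, even while servers are idle. Hong and Wang (2021) quantified the performance of FCFS when the system size, the server needs and the load grow together. They showed that FCFS misses the optimal order of the mean waiting time, and that the preemptive Smallest-Need-First (SNF) policy attains it.

Cluster schedulers often use a different remedy, called *backfilling*. They keep the arrival order and do not preempt, but they let a job start early if it fits into the idle servers. We study the simplest form of this rule, First-Fit. It appears to favor small jobs as SNF does, since a small job can use any idle server and a large job cannot. This suggests two questions:

- *How much of the gap between FCFS and the optimum does backfilling close?*
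- *How does the answer depend on the scaling regime?*

### 1.1 Model and performance metric

There are $n$ servers and two job types. A type 1 (*small*) job needs one server, and a type 2 (*large*) job needs $\ell\ge2$ servers. Type $i$ jobs arrive as a Poisson process of rate $\lambda_i$ and have exponential service times of rate $\mu_i$, all independently. We write $\mathbb E[T_i]$ for the steady-state mean waiting time of type $i$. The overall mean is $\mathbb E[T]=(\lambda_1\mathbb E[T_1]+\lambda_2\mathbb E[T_2])/\lambda$, where $\lambda=\lambda_1+\lambda_2$.

### 1.2 Scaling regimes

The two types occupy $a=\lambda_1/\mu_1$ and $b=\ell\lambda_2/\mu_2$ servers on average, and the slack capacity is $\delta=n-a-b$. We let $n\to\infty$ with fixed service rates and $a,b=\Theta(n)$. In this introduction we take
$$\ell=\Theta(n^\gamma),\qquad \delta=\Theta(n^\alpha),\qquad 0<\gamma<\alpha<\tfrac{1+\gamma}2 .$$
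In this triangle, Hong and Wang show that the mean waiting time is $\Theta(n^{\gamma-\alpha})$ under FCFS and that the optimum is $\Theta(n^{-\alpha})$.

### 1.3 Results

Under First-Fit the triangle splits into three parts.

| Regime | Mean waiting time under First-Fit |
|---|---|
| $\alpha<1/2$ | $(1/2+o(1))$ times that under FCFS |
| $\alpha\ge1/2$ and $\gamma<1/2$ | $\Theta(n^{1/2+\gamma-2\alpha})$ |
| $\gamma>1/2$, non-resonant load | $(1+o(1))$ times the optimum |

The load is *non-resonant* if $n-a$ is at distance $\omega(\sqrt n\log n)$ from the multiples of $\ell$. For $\gamma>1/2$, this excludes only a vanishing fraction of the values of $a$ modulo $\ell$. Thus wider jobs can make the mean wait polynomially shorter. At $\alpha=0.6$, it is $\Theta(n^{-0.25})$ for $\gamma=0.45$, but $\Theta(n^{-0.6})$ for $\gamma=0.55$ and non-resonant load.

In the first regime, the queue lengths do not collapse to a function of the workload. The share of the workload held by small jobs is asymptotically *uniformly distributed* between $0$ and $a/n$.

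The loss in the first two regimes comes from the order in which the queue is scanned. We show that SNF-NP, the non-preemptive version of SNF, is asymptotically optimal in both.

### 1.4 Technical challenges

We describe the mechanism informally. Call the number of servers not held by large jobs the *level*. When $\ell=o(\sqrt n)$, the number of small jobs fluctuates by much more than $\ell$. Whenever it falls $\ell$ below the level, a waiting large job captures the idle servers. Those servers then pass from one large job to the next, because the oldest waiting job is large.

The level therefore falls until it is short of $a$ by an amount of order $\sqrt n$. From then on the small jobs are overloaded. Their queue grows linearly until a small job becomes the oldest waiting job. If $\delta\ll\sqrt n$, this cycle repeats many times before the workload changes, which explains the uniform law. If $\delta\gg\sqrt n$, the growth lasts for a busy period, of length about $n\ell/\delta^2$.

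Workload bounds cannot detect this behavior, since the mean workload is asymptotically the same as under FCFS. We must also exclude the possibility that the level settles near $a$. Our main tool is a drift bound for each single level. Its test functions vanish, or nearly vanish, on the two boundaries where the level changes.

### 1.5 Organization of the paper

Section 2 reviews related work. Sections 3 and 4 give the model and the theorems, and Section 5 outlines the proofs. Sections 6–8 establish the lemmas, and Sections 9–11 prove the theorems.

## 2 Related work

**Multiserver-job model.** The closest work is Hong and Wang (2021). We use their scaling regime and their workload bounds. They treat any fixed number of job types and do not consider backfilling. They simulate SNF-NP and leave its analysis open. Wang, Xie and Harchol-Balter (2021) and Anselmi and Doncel (2024) give conditions for a vanishing queueing probability. Grosof and Ayhan (2025) analyze FCFS when jobs need one server or all servers.

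**Backfilling.** Coffman and Stolyar (2001) study First-Fit packing in a slotted model with unit service times. Chen et al. (2025) observe that, when jobs need one server or all servers, First-Fit and Most-Servers-First alternate between the two types. They give an approximate response-time analysis of a family of policies containing the latter. The comparison of policies in Anselmi and Doncel (2024, Table 1) lists no many-server delay asymptotics for First-Fit backfilling, and we know of no earlier sharp ones.

**Uniform limit laws.** A uniform split of the workload also appears in the averaging principle for polling systems of Coffman, Puhalskii and Reiman (1995). The level resembles the inert drift of a reflected diffusion, for which Bass et al. (2010) obtain a uniform stationary position. We use neither result.

**Methods.** We use the drift method (Eryilmaz and Srikant 2012) with exponential test functions, as in Hurtado-Lange and Maguluri (2020). Leaving the types of waiting jobs unexamined is a familiar device for skill-based FCFS systems (Adan and Weiss 2014).

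## 3 Model

**Scheduling policies.** The state records the jobs in service and the ordered queue. We call a policy *greedy* if it depends only on the state, never preempts, and never leaves a job waiting that fits into the idle servers. We focus on two greedy policies, both of which act at every arrival and departure.

- *First-Fit* scans the queue from oldest to newest and starts every job that fits.
- *SNF-NP* does the same, but scans the small jobs first.

**System state.** Let $X_i$, $Z_i$ and $Q_i=X_i-Z_i$ be the steady-state numbers of type $i$ jobs in the system, in service and waiting. By Little's law, $\mathbb E[Q_i]=\lambda_i\mathbb E[T_i]$. Let $I$ be the number of idle servers. The workload is $W=Q_1/\mu_1+\ell Q_2/\mu_2$, and the total server need is $S=X_1+\ell X_2$. Define
$$C=n-\ell Z_2,\qquad u=a-C,\qquad Y=X_1-C,\qquad D=a-Z_1 .$$
We call $C$ the *level*, $u$ its *shortfall*, and $D$ the *deficit*. Then
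$$D=u+I,\qquad \ell Z_2=b+\delta+u,\qquad S-n=Y+\ell Q_2 .$$
Under a greedy policy $Q_1=Y^+$ and $I=Y^-$, and no job waits when $Y\le-\ell$.

**Scaling regimes.** The work variability is $\sigma^2=\lambda_1/\mu_1^2+\lambda_2\ell^2/\mu_2^2$. The rates $\mu_1,\mu_2$ are fixed, and the following assumptions hold throughout.

**Assumption 1 (Heavy traffic).** $\delta=o(\sigma/\log n)$.

**Assumption 2 (Server need).** $2\le\ell=o(\delta)$.

**Assumption 3 (Comparable loads).** $a=\Theta(n)$ and $b=\Theta(n)$.

We write $w=\sigma^2/\delta$ and $m=\sqrt a$. The assumptions imply
$$\sigma^2=\Theta(n\ell),\qquad m=O(\sigma),\qquad \sigma\log n=o(w),\qquad w=o(n).\tag{1}$$

**Benchmarks.** Greedy policies are $\ell$-work-conserving in the sense of Hong and Wang (2021). Their Lemmas 1 and 2 therefore give
$$\mathbb E[W]=(1+o(1))\,w\quad\text{under every greedy policy}.\tag{2}$$
The lower bound in (2) holds for every policy, preemptive or not, that does not know service times. So if $\ell\to\infty$, every such policy has
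$$\mathbb E[T]\ge(1-o(1))\,T^*,\qquad T^*=\frac{\mu_2w}{\lambda\ell}=\Theta(1/\delta).$$
By their Theorem 1, both types have mean waiting time $(1+o(1))\,\sigma^2/(n\delta)$ under FCFS.

## 4 Main results

All results in this section are under Assumptions 1–3.

**Theorem 1 (Uniform split).** *Suppose $\delta=o(\sqrt n)$. Under First-Fit,*
$$\Big(\frac Ww,\ \frac{nQ_1}{\lambda_1w}\Big)\Rightarrow(\zeta,\ U\zeta),$$
*where $\zeta$ is exponential with mean one and $U$ is an independent uniform variable on $[0,1]$. Moreover,*
$$\mathbb E[T_1]=\Big(\frac12+o(1)\Big)\frac{\sigma^2}{n\delta},\qquad \mathbb E[T_2]=\Big(1+\frac a{2b}+o(1)\Big)\frac{\sigma^2}{n\delta}.$$
*If also $\ell\to\infty$, then $\mathbb E[T]$ is asymptotically half its value under FCFS.*

**Theorem 2 (Intermediate order).** *Suppose $\ell=o(\sqrt n)$ and $\delta=\Omega(\sqrt n)$. Under First-Fit, both $\mathbb E[T_1]$ and $\mathbb E[T]$ are*
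$$\Theta\Big(\frac{\sqrt n}{\delta}\cdot\frac{\sigma^2}{n\delta}\Big).$$

This exceeds $T^*$ by a factor of order $\ell\sqrt n/\delta$, which tends to infinity.

**Theorem 3 (Optimality at non-resonant load).** *Suppose the distance $d$ from $n-a$ to $\ell\mathbb Z$ satisfies $d=\omega(\sqrt n\log n)$. Under every greedy policy, $\mathbb E[T_1]$ decays faster than any power of $n$, and $\mathbb E[T]=(1+o(1))T^*$.*

The condition on $d$ cannot be replaced by the same condition on $\ell$.

**Proposition 1 (Resonance).** *Suppose $\ell=\omega(\sqrt n\log n)$, $\delta=o(n^{3/4})$, and some level has shortfall in $[\sqrt a,2\sqrt a]$. Under First-Fit, $\mathbb E[T]=\Omega\big(\sigma^2/(\sqrt n\,\delta^2)\big)=\omega(T^*)$.*

**Theorem 4 (SNF-NP).** *Under SNF-NP, $\mathbb E[T_1]=O(\sqrt\ell/n)$. Hence $\mathbb E[T]=(1+o(1))T^*$ if $\ell\to\infty$ and $\delta\sqrt\ell=o(n)$. The last condition holds whenever $\ell=O(\sqrt n)$.*

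The table in Section 1.3 follows by substituting $\sigma^2=\Theta(n^{1+\gamma})$.

## 5 Proof roadmap and drift method preliminaries

Lemmas 1 and 2 bound the workload and the deficit under any greedy policy. They suffice for Theorems 3 and 4. For First-Fit, Lemmas 3 and 4 lead to the single-level drift bound, Lemma 5. We use it first to show that the shortfall is neither too large nor too small (Lemmas 6 and 7). We then use it again to determine how the workload is divided.

We write $x\lesssim y$ if $x\le Ky$ for large $n$, where $K$ does not depend on $n$, the state or the level. The constant $K$ may change from line to line. We write $\mathbb E[X;\mathcal E]$ for $\mathbb E[X\mathbf 1_{\mathcal E}]$.

Let $G$ be the generator of the chain. Besides (2), we use two facts about greedy policies from Hong and Wang (2021).

First, total work has negative drift outside a finite set, and the stationary $X_1,X_2$ have all moments (their Appendix B). Hence $\mathbb E[Gf]=0$ for every $f$ of polynomial growth. Taking $f=X_1$ and $f=X_2$ gives
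$$\mathbb E[D]=0,\qquad \mathbb E[I]=\delta .$$

Second, by their Lemma 3, the variable $N=(X_1-a)^-+(\ell X_2-b)^-$ satisfies
$$\mathbb P(N>x)\le2e^{-x^2/(K\sigma^2)}\qquad(x\ge0).\tag{3}$$

Finally, the normalized work $V=(X_1-a)/\mu_1+(\ell X_2-b)/\mu_2$ has drift $GV=I-\delta$.

## 6 Workload and deficit bounds

In this section the policy is any greedy policy.

**Lemma 1 (Workload).** *We have $I\le\delta+N$ and*
$$\mathbb E[I(V^+)^2;I\ge\ell]\lesssim\sigma^3,\qquad \mathbb E[(V^+)^2]+\mathbb E[W^2]\lesssim w^2 .$$

**Lemma 2 (Deficit).** *Let $\Psi=\exp(-2Q_1/m-|D|/(2m))$. There is a constant $K_0\ge1$ such that*
$$\mathbb E\big[(\delta+D)e^{D/m};D\ge K_0m\big]\lesssim\mathbb E|D|+\mathbb E[(\sigma+\ell Q_2)\Psi].\tag{4}$$
*In particular, $\mathbb P(D\ge x)\lesssim ne^{-x/m}$ for all $x$, and $\mathbb E|D|\lesssim m\log n$.*

*Proof of Lemma 1.* If $I\ge\ell$, no job waits, so $(X_1-a)+(\ell X_2-b)=\delta-I$. Then $I\le\delta+N$ and $V^+\lesssim\delta+N$. If $I<\ell$, then $I\le\delta$. With (3), this proves the first two claims.

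The jumps of $V$ are $O(\ell)$, and the rate-weighted sum of their squares is $O(\sigma^2)$. Hence
$$G(V^+)^3\le3(V^+)^2(I-\delta)+K\sigma^2(V^++\ell).$$
Taking expectations gives $(\delta-\ell)\mathbb E[(V^+)^2]\lesssim\sigma^3+\sigma^2\mathbb E[V^+]$, so $\mathbb E[(V^+)^2]\lesssim w^2$. Finally,
$$W\lesssim Q_1+\ell Q_2\le(S-n)^++\ell\lesssim V^++N+\ell .\qquad\blacksquare$$

*Proof of Lemma 2.* Put $\beta=\ell X_2-b=\ell Q_2+\delta+u$. We use the test function $\Gamma(\beta)\Phi$, where
$$\Gamma(\beta)=\begin{cases}3\sigma+\beta,&\beta\ge-\sigma,\\ \sigma+\sigma e^{1+\beta/\sigma},&\beta<-\sigma,\end{cases}$$
$$\Phi=e^{D/m}+e^{(D-2Q_1)/m}=2e^{(a-X_1)/m}\cosh(Q_1/m).$$
A large arrival or departure leaves $X_1$ unchanged and cannot increase $Q_1$, so it cannot increase $\Phi$. A small arrival or departure leaves $\beta$ unchanged. Thus
$$G(\Gamma\Phi)\le\Phi\,G\Gamma+\Gamma\,G_1\Phi,$$
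where $G_1$ is the part of $G$ due to small arrivals and departures.

**The drift of $\Phi$.** If $Q_1>0$, these events leave $D$ unchanged, because a single freed server can only go to a small job. Therefore
$$G_1\Phi=\mu_1e^{(D-2Q_1)/m}\big[a(e^{-2/m}-1)+(a-D)(e^{2/m}-1)\big].$$
If $Q_1=0$, then
$$G_1\Phi\le\mu_1e^{D/m}\big[a(e^{-2/m}-1)+2(a-D)(e^{1/m}-1)\big].$$
Since $a=m^2$, in both cases
$$G_1\Phi\le e^{(D-2Q_1)/m}\big(K+KD^-/m-2\mu_1D^+/m\big).$$

**The drift of $\Gamma$.** Since $0<\Gamma'\le1$ and $0\le\Gamma''\le1/\sigma$,
$$G\Gamma\le-\mu_2(\delta+u)\Gamma'(\beta)+K\sigma\mathbf 1\{\beta<\ell-\sigma\}.$$
If $Q_1>0$, then $u=D$ and $\beta\ge\delta+D$. So $G\Gamma\le-\mu_2(\delta+D)$ when $D\ge0$, and $G\Gamma\le K|D|$ when $D<0$.

If $Q_1=0$, then $G\Gamma\le K(\sigma+D^-)$. Indeed, $\delta+u\ge D$ when $Q_2>0$, and $\delta+u=\beta$ with $-\beta\Gamma'(\beta)\le\sigma$ when $Q_2=0$.

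**Combining the bounds.** We have $\Gamma\ge\sigma\gtrsim\delta+m$. So for $K_0$ large enough, $G(\Gamma\Phi)\le-K^{-1}(\delta+D)e^{D/m}$ on $\{D\ge K_0m\}$. On the complement, $\Gamma\lesssim\sigma+\ell Q_2$ and $G(\Gamma\Phi)\lesssim|D|+\Gamma\Psi$. Taking expectations proves (4).

The right side of (4) is $O(n)$, so $\mathbb E[e^{D/m}]\lesssim n$. The last two claims follow, using $\mathbb E|D|=2\mathbb E[D^+]$. $\blacksquare$

## 7 A drift bound for a single level

In Sections 7–10 the policy is First-Fit.

### 7.1 Preliminaries and statements

Let $M$ be the number of waiting large jobs with no waiting small job ahead of them, and put $L=\ell M$. Each waiting small job is followed in the queue by a possibly empty run of large jobs, which we call its *gap*. The gaps contain $Q'=Q_2-M$ jobs in total. Let $J$ be the size of the first gap, with $J=0$ if $Q_1=0$.

The level changes in exactly three ways.

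- *Release.* A large job departs while $M=0$. Either the queue is empty, or a small job is first and leaves too few servers for a large job. The level rises by $\ell$.
- *Capture.* A small job departs while $Y=1-\ell$ and $M\ge1$. A large job starts, the level falls by $\ell$, and $Y$ becomes $0$.
- *Direct admission.* A large job arrives while $Y\le-\ell$. The level falls by $\ell$, and the queue stays empty.

If a large job departs while $M\ge1$, another replaces it, and $C$ and $Y$ are unchanged. The rates of releases out of level $c$ and of captures into level $c$ are
$$R_c=\mu_2Z_2\mathbf 1\{C=c,\ M=0\},\qquad R_c'=\mu_1Z_1\mathbf 1\{C=c+\ell,\ Y=1-\ell,\ M\ge1\}.$$
Put $\varrho=\lambda_2/\lambda_1=\Theta(1/\ell)$ and $\Lambda=\delta+m+\mathbb E|D|$.

**Lemma 3 (Gaps).** *Given $(C,M,Q_1,Q')$ with $Q_1\ge1$, each gap has mean size $Q'/Q_1$. For every $h\ge0$,*
$$\mathbb E[J\,h(C,M,Q_1)]=\varrho\,\mathbb E[h(C,M,Q_1-1);Q_1\ge2],\tag{5}$$
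$$\mathbb E[Q'h(C,M,Q_1)]=\varrho\,\mathbb E[(Q_1-1)h(C,M,Q_1-1);Q_1\ge2].\tag{6}$$
*Also, $\mathbb E[J(J-1)\mid C]\le2\varrho^2$ and $\mathbb E[(Q'-\varrho(Q_1-1)^+)^2]\lesssim w/\ell$.*

**Lemma 4 (Boundary rates).** *For every integer $x$,*
$$\mathbb P(X_1=x)\lesssim\Lambda/n,\qquad \mathbb P(|S-n|<\ell)\lesssim\Lambda/n,\qquad\mathbb P(S\le n+\sigma)\lesssim\Lambda/\sigma.\tag{7}$$
*For every level $c$,*
$$\mathbb E\big[R_c\big((Y+\ell)^++\ell Q_2\big)\big]\lesssim\Lambda,\qquad \mathbb E[R_c'(L-\ell)]\lesssim\Lambda.\tag{8}$$

To state the main lemma, let $\varphi_s(x)=(1-e^{-sx})/s$ and $\kappa(x)=(e^x-1)/x$, with $\varphi_0(x)=x$ and $\kappa(0)=1$. Let $r=C/a$ if $Y\ge1$, and $r=1$ otherwise. Define
$$\Delta=\ell Z_2-br=\delta+u+\tfrac ba\,u\,\mathbf 1\{Y\ge1\},$$
$$A_t=\mu_1\kappa(t)\,e^{-t(Y+\ell)}\big[D-a(1-e^{-t})\big],$$
$$B_s=\mu_2\kappa(s\ell)\,e^{-sL}\big[\Delta+br(1-e^{-s\ell})\big].$$
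Let $\mathcal E_c=\{C=c,\ Y>-\ell\}$. On $\mathcal E_c$ the shortfall is the constant $u=a-c$, and $u\le D<u+\ell$. Outside the events $\mathcal E_c$ we have $L=Q_1=0$.

**Lemma 5 (Single-level drift bound).** *Let $0\le s\le1/\ell$ and $0\le t\le1$. For every level $c$,*
$$-K\ell\Lambda\le\mathbb E\big[\varphi_s(L)A_t-\varphi_t(Y+\ell)B_s;\ \mathcal E_c\big]\le K\ell\Lambda+Kn\Big(1+\frac st\Big)\mathbb P(C=c),$$
*with $K$ independent of $s$ and $t$. Here $s/t$ means $0$ if $s=0$, and no upper bound is claimed if $t=0<s$.*

### 7.2 Proofs of Lemmas 3, 4 and 5

*Proof of Lemma 3.* When $Q_1\ge1$, let $H=Q_1-1+Q'$ be the number of jobs behind the first waiting small job. We claim that, given $(C,M,H)$, their types are independent, each being large with probability $p=\lambda_2/\lambda$.

Start from the empty system. Generate arrivals at rate $\lambda$, with types from an independent i.i.d. sequence. Examine the type of a job only once no waiting small job is ahead of it. The examined jobs form an initial segment of the arrival order. No job starts before a small job that is ahead of it, so the evolution of $(C,M,H)$, and of the set of examined jobs, uses only examined types. The remaining types are therefore still i.i.d. at any fixed time. Letting time tend to infinity proves the claim.

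Thus $Q'$ is conditionally binomial with parameters $H$ and $p$. Given also $Q'$, all arrangements are equally likely, so the gap sizes are exchangeable. This proves the first assertion. Conditionally on $(C,M,H)$,
$$\frac{k}{H+1-k}\,\mathbb P(Q'=k)=\varrho\,\mathbb P(Q'=k-1)\qquad(1\le k\le H).$$
Since $Q_1=H+1-Q'$, this gives (5) and (6).

The variable $J$ is a truncated geometric variable with conditional tail at most $p^j$, which gives the bound $2\varrho^2$. Finally, $Q'-\varrho(Q_1-1)=(Q'-pH)/(1-p)$ has conditional second moment $\varrho H$, and $H\lesssim W$. $\blacksquare$

*Proof of Lemma 4.* The first bound in (7) follows from
$$G(X_1-x)^+=\lambda_1\mathbf 1\{X_1=x\}+\mu_1D\mathbf 1\{X_1>x\}.$$
Next, $GS=\mu_1D-\mu_2(\delta+u)\ge-K(\delta+|D|)$, since $u\le D$. By convexity, for real $x$,
$$G(S-x)^+\ge-K(\delta+|D|)+\tfrac12\lambda_2\ell\,\mathbf 1\{x-\ell/2\le S\le x\}.$$
So $S$ lies in any given interval of length $\ell/2$ with probability $O(\Lambda/n)$. This gives the second bound. It also gives the third, because $\sigma/(n\ell)\lesssim1/\sigma$ and $\mathbb P(S\le n-\sigma)\le\mathbb P(I\ge\sigma)\le\delta/\sigma$.

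For (8), take $f=(X_1-c)^+\mathbf 1\{C>c\}$. Just after the level falls to $c$ we have $X_1\le c$, so the fall itself does not change $f$. A release out of $c$ increases $f$ by $Q_1$. Hence $Gf\ge-\mu_1|D|+R_cQ_1$, and $\mathbb E[R_cQ_1]\lesssim\Lambda$.

When $M=0$ we have $Q_2=Q'$, so (6) gives $\mathbb E[R_c\ell Q_2]\lesssim\Lambda$. Moreover,
$$\ell\,\mathbf 1\{Y>-\ell\}\le Q_1+\ell Q_2+\ell\,\mathbf 1\{|S-n|<\ell\},$$
and $\ell R_c\lesssim n$. With (7), this proves the first part of (8).

Now take $f=(\ell X_2-n+c)\mathbf 1\{C\le c\}$, which equals $\ell Q_2$ on level $c$. A capture into $c$ increases $f$ by $L-\ell$, and a release out of $c$ decreases it by $\ell Q_2$. Thus
$$Gf\ge-\mu_2(\delta+|D|)-R_c\ell Q_2+R_c'(L-\ell),$$
which proves the second part. $\blacksquare$

*Proof of Lemma 5.* Write $F=\varphi_s$, $g(y)=\varphi_t((y+\ell)^+)$ and $\nabla F=F(L+\ell)-F(L)\in[0,\ell]$. We apply $\mathbb E[Gf]=0$ to
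$$f=F(L)\,g(Y)\,\mathbf 1\{C=c\}.$$

**Outside $\mathcal E_c$.** Here $f=0$. A transition from a state with $Y\le-\ell$ leaves $M=0$. So $f$ can become positive only through a capture into $c$ or a release out of $c-\ell$.

After such a capture, $f\le(L-\ell)\ell$. After such a release, $f\le\ell M'Q_1$, where $M'$ is the total size of the first $\min(\ell,Q_1)$ gaps. All variables here refer to the state before the transition. By Lemma 3, the conditional mean of $M'Q_1$ is at most $\ell Q_2$. So (8) gives
$$0\le\mathbb E[Gf]-\mathbb E[Gf;\mathcal E_c]\lesssim\ell\Lambda.\tag{9}$$

**On $\mathcal E_c$.** Since $F(0)=g(-\ell)=0$, transitions that leave the level need no separate term, and
$$\begin{aligned}Gf={}&F(L)A_t+\mu_2Z_2\,g(Y)\big(F(L-\ell)-F(L)\big)\mathbf 1\{M\ge1\}+\lambda_2\,g(Y)\nabla F\,\mathbf 1\{Y\le0\}\\&+\mu_1C\,g(Y-1)\big(F(L+\ell J)-F(L)\big)\mathbf 1\{Y\ge1\}.\end{aligned}\tag{10}$$
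The last term appears because the first gap joins $M$ when the first waiting small job starts.

Since $|F(-\ell)|\le2\ell$, removing the indicator $\mathbf 1\{M\ge1\}$ changes the expectation of (10) by at most $2\ell\,\mathbb E[R_c(Y+\ell)^+]\lesssim\ell\Lambda$.

For the last term, concavity and $|F''|\le s$ on $[0,\infty)$ give
$$0\le J\nabla F-\big(F(L+\ell J)-F(L)\big)\le s\ell^2J(J-1)/2 .$$
By Lemma 3 and $g\le1/t$, replacing the increment of $F$ by $J\nabla F$ increases the expectation by at most $Kn(s/t)\mathbb P(C=c)$. By (5), the result is
$$\mathbb E[\lambda_2r\,g(Y-2)\nabla F;\ C=c,\ Y\ge2].$$
Now replace $g(Y-2)\mathbf 1\{Y\ge2\}$ by $g(Y)\mathbf 1\{Y\ge1\}$. This is again an increase. Since $\lambda_2r\nabla F\lesssim n$, its size is at most
$$Kn\,\mathbb P(C=c)+Kn\ell\,\mathbb P(X_1=c+1)\lesssim n\,\mathbb P(C=c)+\ell\Lambda .$$

After these changes, (10) has become
$$F(L)A_t+g(Y)\big[\lambda_2r\nabla F+\mu_2Z_2(F(L-\ell)-F(L))\big]=F(L)A_t-g(Y)B_s .$$
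Together with (9), this proves both bounds. $\blacksquare$

## 8 The size of the shortfall

**Lemma 6 (The deficit is $O(\sqrt n)$).** *If $\ell=o(\sqrt n)$, then $\mathbb E[e^{D/m}]\lesssim1$. In particular, $\mathbb E|D|\lesssim m$ and $\Lambda\lesssim\delta+m$.*

**Lemma 7 (Nearly balanced levels).** *Suppose $u_0\le m$ and $\ell=o(u_0)$. Let $\eta=(u_0\Lambda/n)\log(1+u_0/\delta)$. Then*
$$\mathbb E[L+Q_1;|u|\le u_0]\lesssim w\sqrt\eta+\Lambda+\frac n{u_0}+\frac{n\ell}{u_0}\mathbf 1\Big\{u_0>\frac{a\delta}{2n}\Big\},$$
*with a constant independent of $u_0$.*

*Proof of Lemma 6.* We first show that the right side of (4) is $O(\Lambda)$. We have $\sigma\le\sigma\mathbf 1\{S\le n+\sigma\}+Q_1+\ell Q_2$ and $Q_1\Psi\lesssim m$. Also $\mathbb E[\ell Q'\Psi]\lesssim m$ by (6), because $D=u$ when $Q_1\ge1$. In view of (7), it remains to show that $\mathbb E[L\Psi]\lesssim\Lambda$.

Apply Lemma 5 with $s=0$. Take $t=1/m$ on levels with $u\le m/2$, and $t=1/(4m)$ on the other levels. In either case, $D-a(1-e^{-t})$ has constant sign on $\mathcal E_c$ and absolute value at least $m/5$. Since $\varphi_t\le4m$ and $|\Delta|\lesssim\delta+|u|$,
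$$m\,\mathbb E\big[Le^{-(Y+\ell)/m};\mathcal E_c\big]\lesssim\ell\Lambda+\big(n+m(\delta+|u|)\big)\mathbb P(C=c).$$
On $\mathcal E_c$ we have $\Psi\lesssim e^{-(Y+\ell)/m}e^{-|u|/(2m)}$. Multiply the last display by $e^{-|u|/(2m)}/m$ and sum over levels. Since $\sum_ce^{-|u|/(2m)}\lesssim m/\ell$, we get $\mathbb E[L\Psi]\lesssim\Lambda$.

So the left side of (4) is at most $K\Lambda$. For every $k\ge K_0$, this gives $\mathbb E|D|=2\mathbb E[D^+]\le2km+2Ke^{-k}\Lambda$. Choosing a large constant $k$ yields $\Lambda\lesssim\delta+m$. Then (4) gives $\mathbb E[e^{D/m};D\ge K_0m]\lesssim\Lambda/(\delta+m)\lesssim1$. $\blacksquare$

*Proof of Lemma 7.* There are $O(u_0/\ell)$ levels with $|u|\le u_0$. Summing over them,
$$\sum_c\frac{\ell}{\delta+|u|}\lesssim\log(1+u_0/\delta).$$
We apply the lower bound of Lemma 5 to each such level.

**Case 1: $u\ge-a\delta/(2n)$.** Here $\Delta\gtrsim\delta+|u|$. Take $s=0$ and $t=4u_0/a$, so that $D-a(1-e^{-t})\le-u_0$ on $\mathcal E_c$. Then
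$$u_0\,\mathbb E[Le^{-t(Y+\ell)};\mathcal E_c]+(\delta+|u|)\,\mathbb E[\varphi_t(Y+\ell);\mathcal E_c]\lesssim\ell\Lambda .$$
Sum over these levels. The event $Y+\ell\le1/t$ contributes $O(\Lambda)$ to the mean of $L$, and $Q_1\lesssim n/u_0$ on it. The event $Y+\ell>1/t$ has total probability at most $K\sum_ct\ell\Lambda/(\delta+|u|)\lesssim\eta$.

**Case 2: $u<-a\delta/(2n)$.** This case occurs only if $u_0>a\delta/(2n)$. On $\mathcal E_c$ we have $-D\gtrsim\delta+|u|$, $r\ge1$ and $\Delta\ge-nu_0/a$. Take $t=0$ and $s=K_1u_0/(n\ell)$, with the constant $K_1$ so large that $B_s\ge\mu_2u_0e^{-sL}$. Then
$$(\delta+|u|)\,\mathbb E[\varphi_s(L);\mathcal E_c]+u_0\,\mathbb E[(Y+\ell)e^{-sL};\mathcal E_c]\lesssim\ell\Lambda .$$
Sum over these levels. The event $L\le1/s$ contributes $O(\Lambda)$ to the mean of $Q_1$, and $L\lesssim n\ell/u_0$ on it. The event $L>1/s$ has total probability $O(\eta)$.

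By Cauchy–Schwarz and Lemma 1, the two events of probability $O(\eta)$ contribute $O(w\sqrt\eta)$. $\blacksquare$

## 9 Proof of Theorem 1 (uniform split)

Put $\xi_1=nQ_1/(\lambda_1w)$ and $\xi_2=L/(\mu_2w)$. By Lemma 1, both have bounded second moments, and so does $W/w$. By the last claim of Lemma 3, $\ell Q'/\mu_2=bQ_1/\lambda_1+o(w)$ in probability. Since $a+b=(1-o(1))n$,
$$W/w-\xi_1-\xi_2\to0\quad\text{in probability}.\tag{11}$$

**Step 1: the workload is exponential.** We have $V-W=-D/\mu_1+(\delta+D-I)/\mu_2$, so $\mathbb E|V-W|=o(w)$. Similarly, $Z_1/a\to1$ and $\ell Z_2/b\to1$ in mean.

Let $h$ be smooth, with $h'$ compactly supported in $(0,\infty)$. Lemma 1 gives $\mathbb E[I\,|h'(V/w)|]\lesssim\ell+\sigma^3/w^2=o(\delta)$. Expanding $\mathbb E[Gh(V/w)]=0$ to second order and multiplying by $w/\delta$ yields
$$\mathbb E[h''(V/w)-h'(V/w)]\to0 .$$
So every limit law of $W/w$ has a density proportional to $e^{-x}$ on $(0,\infty)$. By (2) and uniform integrability its mean is one, which leaves no mass at zero. Hence $W/w\Rightarrow\zeta$.

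**Step 2: nearly balanced levels are negligible.** Since $\ell=o(\delta)$, Lemma 6 applies and gives $\Lambda\lesssim m$. Take $u_0=\sqrt{\delta m}$. Then $\delta=o(u_0)$ and $\eta\lesssim\sqrt{\delta/m}\,\log(1+\sqrt{m/\delta})\to0$. By Lemma 7,
$$\mathbb E[\xi_1+\xi_2;|u|\le u_0]\to0.\tag{12}$$

**Step 3: the other levels.** Fix $x_1,x_2>0$, and take $t=x_1n/(\lambda_1w)$ and $s=x_2/(\mu_2w)$. The quantities $\ell$, $at$ and $brs\ell$ are all $O(\delta)=o(u_0)$. So, uniformly over the events $\mathcal E_c$ with $|u|>u_0$,
$$\frac{A_t}u=\mu_1e^{-x_1\xi_1}+o(1),\qquad\text{and}\qquad \frac{B_s}u=\mu_2\frac na\,e^{-x_2\xi_2}+o(1)\ \text{ if }Y\ge1 .$$
If $Y\le0$, then $B_s/u$ is bounded, $\xi_1=0$ and $\varphi_t(Y+\ell)\le\ell=o(w)$. In both cases,
$$\frac{\varphi_s(L)A_t-\varphi_t(Y+\ell)B_s}{\mu_1\mu_2\,w\,u}=\Xi+o(1),\qquad \Xi=e^{-x_1\xi_1}\varphi_{x_2}(\xi_2)-\varphi_{x_1}(\xi_1)e^{-x_2\xi_2}.$$
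The shortfall has cancelled, so we do not need its distribution. Dividing the bounds of Lemma 5 by $w|u|$ and summing gives
$$\big|\mathbb E[\Xi;|u|>u_0]\big|\lesssim\frac{\Lambda\log n+n/u_0}{w}+o(1)\to0 .$$
Since $|\Xi|\le\xi_1+\xi_2$, (12) shows that $\mathbb E[\Xi]\to0$.

**Step 4: the limit.** Let $\psi$ be the Laplace transform of a subsequential limit of $(\xi_1,\xi_2)$. Step 3 gives
$$(x_1-x_2)\,\psi(x_1,x_2)=x_1\psi(x_1,0)-x_2\psi(0,x_2).$$
Setting $x_1=x_2$ shows that $x\psi(x,0)=x\psi(0,x)$. Call this function $\chi(x)$. Letting $x_2\to x_1$ gives $\chi'(x)=\psi(x,x)$, which equals $1/(1+x)$ by (11) and Step 1. Since $\chi(0+)=0$,
$$\psi(x_1,x_2)=\frac{\log(1+x_1)-\log(1+x_2)}{x_1-x_2}=\int_0^1\frac{dv}{1+vx_1+(1-v)x_2}.$$
This is the transform of $(U\zeta,(1-U)\zeta)$. With (11), it proves the limit law.

Uniform integrability gives $\mathbb E[\xi_1]\to1/2$, which is the formula for $\mathbb E[T_1]$. The formula for $\mathbb E[T_2]$ follows from (2) and $\mathbb E[W]=a\mathbb E[T_1]+b\mathbb E[T_2]$. If $\ell\to\infty$, then $\lambda_2/\lambda\to0$, which gives the last claim. $\blacksquare$

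## 10 Proofs of Theorem 2 and Proposition 1 (intermediate order and resonance)

Both lower bounds use two observations. First, $\mathbb E[\ell Q']\lesssim\mathbb E[Q_1]$ by (6), so (2) implies
$$\mathbb E[L+Q_1]\gtrsim w.\tag{13}$$
Second, consider a level with $u\ne0$ such that $D/u\ge1/3$ throughout $\mathcal E_c$. Lemma 5 with $s=t=0$ bounds the absolute value of $\mathbb E[\mu_1DL-\mu_2\Delta(Y+\ell);\mathcal E_c]$. Therefore
$$\mathbb E[L;C=c]\lesssim\Big(1+\frac\delta{|u|}\Big)\mathbb E[Q_1+\ell;C=c]+\frac{\ell\Lambda+n\,\mathbb P(C=c)}{|u|}.\tag{14}$$

*Proof of Theorem 2.* We show that $\mathbb E[Q_1]=\Theta(mw/\delta)$. This suffices, because $\lambda_1,\lambda=\Theta(n)$ and $\mathbb E[Q_2]\lesssim w/\ell=o(mw/\delta)$.

**Lower bound.** By Lemma 6, $\Lambda\lesssim\delta$. Take $u_0=\varepsilon m$, where $\varepsilon\in(0,1)$ is a constant so small that $u_0\le a\delta/(2n)$. Then $\eta\lesssim\varepsilon^2$, and Lemma 7 gives $\mathbb E[L+Q_1;|u|\le u_0]\le K\varepsilon w+o(w)$.

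By (13), for small enough $\varepsilon$ we have $\mathbb E[L+Q_1;|u|>u_0]\gtrsim w$. Summing (14) over the levels with $|u|>u_0$ yields
$$w\lesssim\frac\delta m\,\mathbb E[Q_1]+\frac{\delta\ell}m+\delta\log n+m.\tag{15}$$
The last three terms are $o(w)$, so $\mathbb E[Q_1]\gtrsim mw/\delta$.

**Upper bound.** The test function $(X_1-a)V$ has drift
$$(X_1-a)(I-\delta)+\mu_1DV+a+Z_1 .$$
We have $\mathbb E[X_1-a]=\mathbb E[Q_1]$, and $X_1-a=-D$ whenever $I>0$. Hence
$$\delta\,\mathbb E[Q_1]=\mu_1\mathbb E[DV]-\mathbb E[DI]+2a\lesssim\mathbb E[D^+V^+]+\mathbb E[D^-(\delta+N)]+n,$$
where we used $V^-\lesssim N$ and $I\le\delta+N$. The first term is $O(mw)$ by Cauchy–Schwarz and Lemmas 1 and 6. By (3) and Lemma 6, the second is at most
$$(\delta+\sigma\log n)\,\mathbb E|D|+n\,\mathbb E[N;N>\sigma\log n]\lesssim m\sigma\log n .$$
By (1), $\delta\,\mathbb E[Q_1]\lesssim mw$. $\blacksquare$

*Proof of Proposition 1.* By Lemma 2, $\Lambda\lesssim\delta+m\log n\lesssim\delta$. Let $c^*$ be the level with shortfall $u^*\in[m,2m]$. Every level other than $c^*+\ell$ has $|u|\ge m$ and satisfies the hypothesis of (14).

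On $\mathcal E_{c^*+\ell}$, put $x=Y+\ell$. Then $D=u^*-\min(x,\ell)$ and $\Delta>0$. For $t=4/m$ we have $A_t\le-\mu_1me^{-4x/m}$. Also $A_0\le2\mu_1m$, and $A_0\le-\mu_1m$ when $x\ge3m$. With $\varepsilon=e^{-12}/3$, it follows that
$$A_t+\varepsilon A_0\le-\varepsilon\mu_1m\quad\text{on }\mathcal E_{c^*+\ell}.$$
The same combination of the lower bounds in Lemma 5, with $s=0$, gives $\mathbb E[L;C=c^*+\ell]\lesssim\delta\ell/m$.

Adding (14) over the other levels and using (13), we obtain (15) again. Its last three terms are $o(w)$, since $\delta=o(n^{3/4})$. So $\mathbb E[Q_1]\gtrsim mw/\delta$. $\blacksquare$

## 11 Proofs of Theorems 3 and 4 (optimality)

By (2), every greedy policy has $\mathbb E[Q_2]\le(1+o(1))\mu_2w/\ell$. When $\ell\to\infty$, it is therefore asymptotically optimal as soon as $\mathbb E[Q_1]=o(w/\ell)$, that is, $\mathbb E[Q_1]=o(n/\delta)$.

*Proof of Theorem 3.* Every level has $|u|\ge d$, and $\ell\ge2d\to\infty$. By Lemma 2,
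$$\varepsilon_n:=\mathbb P(u\ge d)\le\mathbb P(D\ge d)\lesssim ne^{-d/m},$$
which decays faster than any power of $n$.

On $\{u\le-d\}$ we have $Z_1\ge\min(X_1,a+d)$. Summing the level-crossing identities for $X_1$ gives, for every integer $x\ge a+d/2$,
$$a\,\mathbb P(X_1\ge x-1)=\mathbb E[Z_1;X_1\ge x]\ge(a+d/2)\big(\mathbb P(X_1\ge x)-\varepsilon_n\big).$$
Iterating over the integers in $[a+d/2,a+d]$ yields $\mathbb P(X_1>a+d)\le e^{-\Omega(d^2/n)}+d\varepsilon_n$.

If $Q_1>0$, then $u\ge d$ or $X_1>a+d$. Hence $\mathbb P(Q_1>0)$ decays faster than any power of $n$. By Cauchy–Schwarz and Lemma 1, so does $\mathbb E[Q_1]$. $\blacksquare$

*Proof of Theorem 4.* Under SNF-NP, each large departure reduces $Q_1$ by $\min(Q_1,\ell)$. Hence
$$GQ_1^2\le Kn+2\mu_1DQ_1-\mu_2Z_2\,Q_1\min(Q_1,\ell).$$
When $Q_1>0$ we have $\ell Z_2=b+\delta+D$, so either $Z_2\ge b/(2\ell)$ or $D\le-b/2$. Taking expectations and using the tail bound of Lemma 2,
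$$\frac n\ell\,\mathbb E[Q_1\min(Q_1,\ell)]\lesssim n+\mathbb E[D^+Q_1]\lesssim n+m\log n\cdot\mathbb E[Q_1].$$
Since $Q_1\le\sqrt\ell+Q_1\min(Q_1,\ell)/\sqrt\ell$, we get
$$\mathbb E[Q_1]\lesssim\sqrt\ell+\frac{\sigma\log n}{n}\,\mathbb E[Q_1].$$
By (1), the last coefficient tends to zero, so $\mathbb E[Q_1]\lesssim\sqrt\ell$. This is $o(n/\delta)$ when $\delta\sqrt\ell=o(n)$. If $\ell=O(\sqrt n)$, Assumption 1 gives $\delta\sqrt\ell=o(\ell\sqrt n)=o(n)$. $\blacksquare$

## 12 Conclusion and future work

For two job types under Assumptions 1–3, the benefit of backfilling depends on how the slack capacity and the large server need compare with $\sqrt n$. Small jobs gain a factor of two over FCFS when $\delta=o(\sqrt n)$. They gain a factor of order $\delta/\sqrt n$ when $\ell=o(\sqrt n)$ and $\delta=\Omega(\sqrt n)$. At non-resonant loads, which require $\ell=\omega(\sqrt n\log n)$, backfilling is asymptotically optimal.

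Several questions remain open: (i) the order of the waiting time when $\ell$ lies between $\sqrt n$ and $\sqrt n\log n$, and at general resonant loads; (ii) systems with three or more server needs; (iii) backfilling rules that reserve servers for the oldest job using estimates of service times.
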